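# Target Defense by a Turret and Mobile Defender: A Short Proof When the Turret Keeps Its Direction, and a Counterexample When It May Reverse

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Turret and a mobile Defender guard a circular target against a slower Attacker and try to capture it as far away as possible. Von Moll, Maity, Pachter, Shishika, and Dorothy classified the possible endings of this game and stated that its Value is the larger of the Values for the two turning directions. This paper proves both results, with a state-feedback Defender strategy, for a Turret that selects a direction visible to the Attacker and keeps turning that way at full rate. One elementary estimate replaces the costate analysis, the Hamilton–Jacobi–Isaacs verification, and the appeal to the one-on-one Turret game. When the team wins, the same solution holds for an unrestricted Turret if capture is by the Defender alone or takes at most half a revolution. Some restriction is necessary: in an explicit example, one reversal of the Turret guarantees strictly more than the stated Value.

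## I. INTRODUCTION

Defending a fixed site may require assets with very different kinematics to act together. A basic model was introduced in [1], where a rate-limited Turret and a mobile Defender oppose one Attacker. The main results there are a test for which agents make the capture [1, Theorem 1] and the formula $V=\max\{V^+,V^-\}$ [1, Theorem 2]. Here $V^+$ and $V^-$ are the Values for counterclockwise (CCW) and clockwise (CW) turning.

The derivation in [1] first uses costates to reduce to straight paths and a constant turning direction. It then verifies a Hamilton–Jacobi–Isaacs (HJI) equation for the Defender, imports the solution of the Turret–Attacker game, and locates the boundary of the Turret's dominance region by counting roots.

The strategy of aiming at the best point of the Attacker's dominance region is due to Isaacs [2]. For mobile defenders and convex targets, it has been justified through the HJI equation [3], [4]. Another route shows that the region never approaches the target, using Lagrange multipliers [5] or, for positive capture radii, separating hyperplanes [6]. The proof below follows this monotonicity plan, but needs neither multipliers nor convexity of the Turret's region. Strategies that instead confine the Attacker to its initial region, or a neighborhood of it, appear in [7], [8]. The tangent heading and the function $g$ of Section IV are known from circular perimeter defense [9], [10] and are rederived here.

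The contributions are:

1) a short, self-contained proof of [1, Theorem 1], without its barrier hypothesis;
2) a proof of [1, Theorem 2] for a constant turning direction, which is the case to which [1] reduces, and for an unrestricted Turret when capture is by the Defender alone or takes at most half a revolution;
3) a counterexample showing that [1, Theorem 2], read literally for an unrestricted Turret and every initial state, is false.

Section II states the game. Section III gives the main estimate and the guarantees it yields for both sides. Section IV locates the capture point, Section V assembles the solution, and Section VI concludes. The counterexample is in the Appendix and is not used in the other proofs.

## II. SCENARIO FORMULATION

The Turret $T$ is at the origin with look angle $\theta_T$, and the target is the unit disk. The Defender $D$, the Attacker $A$, and the Turret obey

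$$\dot D=\mu(\cos u_D,\sin u_D),\qquad \dot A=\nu(\cos u_A,\sin u_A),\qquad \dot\theta_T=\omega u_T, \tag{1}$$

where $|u_T|\le1$ and $0<\nu<\min\{\mu,\omega\}$. Write $a=\nu/\omega<1$ and $r_A=\|A\|$, and let $\theta_A$ be the CCW angle from the look direction to $A$. A state $\mathbf x$ is *in play* if $r_A>1$, $A\ne D$, and $0<\theta_A<2\pi$. The game ends at the first time $t_f$ at which one of these conditions fails. The payoff

$$J=r_A(t_f)-1 \tag{2}$$

is minimized by $A$ and maximized by the team, and $A$ wins if $J=0$.

A number $V$ is the *Value* if $A$ has a strategy ensuring $J\le V$ and the team has one ensuring $J\ge V$, each against all admissible measurable controls of the opponent. Such strategies satisfy the saddle-point inequalities and are called *equilibrium strategies*.

In the *committed game*, the team selects $u_T\equiv1$ or $u_T\equiv-1$ at the outset, and $A$ sees the direction. In the *unrestricted game*, $u_T$ is arbitrary. The motions of $A$ and $D$ are unrestricted in both.

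Until Theorem 2, take $u_T\equiv1$. Outside the target, $A$'s angular speed is at most $\nu$. Hence $\theta_A$ decreases at rate at least $\omega-\nu$, and the game ends in finite time.

## III. EQUILIBRIUM STRATEGIES

Let $\Omega$ be the set of points $\mathbf p$ for which the segment $[A,\mathbf p]$ misses the open unit disk. For $\mathbf p\in\Omega$, let $\theta_{\mathbf p}$ be $\theta_A$ plus the signed angle in $(-\pi,\pi)$ from $A$ to $\mathbf p$, as seen from $T$. This quantity is not reduced modulo $2\pi$, and it is continuous in $(\mathbf x,\mathbf p)$. Comparing times-to-go gives the *margins*

$$m_D(\mathbf p)=\frac{\|\mathbf p-D\|}{\mu}-\frac{\|\mathbf p-A\|}{\nu},\qquad m_T(\mathbf p)=\frac{\theta_{\mathbf p}}{\omega}-\frac{\|\mathbf p-A\|}{\nu}, \tag{3}$$

and $m=\min\{m_D,m_T\}$. The dominance regions are

$$\mathcal R_{A/D}=\{\mathbf p: m_D\ge0\},\qquad \mathcal R_{A/T}=\{\mathbf p\in\Omega: m_T\ge0\}.$$

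Squaring shows that $\mathcal R_{A/D}$ is the closed Apollonius disk, with $m_D>0$ exactly on its interior. Its center is $\mathbf c=(1+\alpha)A-\alpha D$ and its radius is $\rho=\frac{\mu\alpha}{\nu}\|A-D\|$, where $\alpha=\nu^2/(\mu^2-\nu^2)$.

The set $\mathcal F=\mathcal R_{A/D}\cap\mathcal R_{A/T}$ is compact and has $A$ in its interior. Define

$$R(\mathbf x)=\min_{\mathbf p\in\mathcal F}\|\mathbf p\|\in[1,r_A), \tag{4}$$

and call a minimizer an *aim point*. This is the program in [1, (46)–(47)], with boundaries included. For $1\le r<r_A$, let $\Gamma_r$ be the arc on which rays from $A$ first meet the circle $\|\mathbf p\|=r$.

**Lemma 1.** *Let $\kappa=\frac1\nu-\max\{\frac1\mu,\frac1\omega\}>0$. Moving $\mathbf p\in\Omega$ a distance $s$ along the segment toward $A$ increases both margins by at least $\kappa s$. Consequently:*

*(a) if $\mathbf p\in\mathcal F$, both margins are positive on $[A,\mathbf p)$;*

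*(b) every $\mathbf p\in\Omega$ satisfies*

$$R\le\|\mathbf p\|+\kappa^{-1}\max\{0,-m(\mathbf p)\}; \tag{5}$$

*(c) every aim point lies on $\Gamma_R$, and if $R>1$ it is interior to $\Omega$ and has $m=0$;*

*(d) $R$ is continuous on the states in play.*

*Proof.* The move lowers $\|\mathbf p-A\|$ by $s$. It changes $\|\mathbf p-D\|$ by at most $s$, and likewise $\theta_{\mathbf p}$, since the segment stays at radius at least $1$. This proves the first claim and (a). For (b), move toward $A$ by the last term of (5), stopping at $A$ if necessary. The resulting point is in $\mathcal F$.

Let $\mathbf p^*$ be an aim point. By (a), the segment $[A,\mathbf p^*]$ stays at radius at least $R$, so it meets the circle of that radius only at $\mathbf p^*$. If $R>1$, the segment is at positive distance from the target, so $\mathbf p^*$ is interior to $\Omega$. Then $m(\mathbf p^*)=0$, since an interior point of $\mathcal F$ cannot minimize the norm. This proves (c).

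The conditions defining $\mathcal F$ are closed in $(\mathbf x,\mathbf p)$, and $\mathcal F$ is locally bounded, so $R$ is lower semicontinuous. Each point of $[A,\mathbf p^*)$ has positive margins and radius greater than $1$, so it stays in $\mathcal F$ under small changes of state. These points approach $\mathbf p^*$, which gives upper semicontinuity. ∎

**Lemma 2.** *(a) If $A$ runs straight to an aim point, it is not captured before arriving.*

*(b) Suppose that, throughout a time interval, the state is in play, $R>1$, and $\dot D$ exists and points at a current aim point. Then $R$ is nondecreasing on that interval, whatever $A$ does.*

*Proof.* (a) Before arriving, $A$ passes a point $\mathbf q$ at time $t=\|\mathbf q-A(0)\|/\nu$. Evaluate the margins at the initial state. Since $m_D(\mathbf q)>0$, the Defender cannot yet be at $\mathbf q$. The angle from the look direction to $\mathbf q$ at time $t$ is $\omega m_T(\mathbf q)$, which lies in $(0,\theta_A(0)]$ by Lemma 1.

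(b) Let $\mathbf p$ be the point at which $D$ aims at time $t$. Hold $\mathbf p$ fixed and look *back* to time $t-h$. For small $h>0$, the point was then in $\Omega$, by Lemma 1(c). The Turret's time-to-go was larger by $h$, the Defender's by $h+o(h)$, and the Attacker's by at most $h$. Thus $m(\mathbf p)\ge-o(h)$ at time $t-h$, and (5) gives

$$R(t-h)\le R(t)+o(h).$$

For any $\varepsilon>0$, the continuous function $R(t)+\varepsilon t$ can therefore attain its minimum over $[t_1,t_2]$ only at $t_1$. Letting $\varepsilon\to0$ gives $R(t_1)\le R(t_2)$. ∎

## IV. CAPTURE GEOMETRIES

It remains to locate the aim point. Lemmas 3, 5, and 6 assume $R>1$.

### A. Capture by the Defender

Let $\mathbf p_D^*$ be the point of $\mathcal R_{A/D}$ nearest to $T$. When $T$ is outside this disk, $\mathbf p_D^*=(1-\rho/\|\mathbf c\|)\mathbf c$.

**Lemma 3.** *An aim point with $m_T>0$ equals $\mathbf p_D^*$. If $\mathbf p_D^*\in\mathcal R_{A/T}$, then $\mathbf p_D^*$ is an aim point.*

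*Proof.* By Lemma 1(c), an aim point with $m_T>0$ is a local minimizer of the norm on the disk, and hence the global one by convexity. The second claim holds because $\mathcal F\subseteq\mathcal R_{A/D}$. ∎

### B. Capture by the Turret

Measure headings $\hat u$ at $A$ clockwise from the direction to $T$. Let $\ell$ be the segment leaving $A$ with heading $\hat u=\sin^{-1}(a/r_A)$ and ending where it touches the circle of radius $a$. Let $\ell_r$ be its point of radius $r$. Define

$$g(r)=\sqrt{r^2/a^2-1}+\sin^{-1}(a/r),\qquad \theta_B(r)=g(r)-g(a).$$

The function $g$ is strictly increasing on $[a,\infty)$, since $g'(r)=\sqrt{r^2-a^2}/(ar)$. When $\theta_A<\theta_B(r_A)$, let $\mathbf p_T^*$ be the point of $\ell$ of radius $g^{-1}(g(r_A)-\theta_A)$.

**Lemma 4.** *Along $\Gamma_r$, the margin $m_T$ increases strictly toward $\ell_r$ from either side, and*

$$\omega\, m_T(\ell_r)=\theta_A-g(r_A)+g(r). \tag{6}$$

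*Proof.* Let $\hat u\in(-\frac\pi2,\frac\pi2)$ be the heading from $A$ to $\mathbf p\in\Gamma_r$. It increases with $\theta_{\mathbf p}$. The laws of cosines and sines give

$$\nu\,\frac{\partial m_T}{\partial\theta_{\mathbf p}}=a-\frac{r\,r_A\sin(\theta_{\mathbf p}-\theta_A)}{\|\mathbf p-A\|}=a-r_A\sin\hat u,$$

which passes from positive to negative exactly at $\ell_r$. The right triangles at the point of tangency give

$$\|\ell_r-A\|=\sqrt{r_A^2-a^2}-\sqrt{r^2-a^2},\qquad \theta_{\ell_r}-\theta_A=\sin^{-1}\frac ar-\sin^{-1}\frac a{r_A}.$$

Substituting in (3) yields (6). ∎

**Lemma 5.** *If an aim point has $m_D>0$, then $\theta_A<\theta_B(r_A)$ and the point is $\mathbf p_T^*$. If $\theta_A<\theta_B(r_A)$ and $\mathbf p_T^*\in\mathcal R_{A/D}$, then $\mathbf p_T^*$ is an aim point.*

*Proof.* An aim point with $m_D>0$ must be $\ell_R$. Otherwise, sliding it slightly along $\Gamma_R$ toward $\ell_R$ would give an aim point with $m>0$, contrary to Lemma 1(c). By the same lemma $m_T(\ell_R)=0$, so (6) proves the first claim.

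For the second, Lemma 4 gives $m_T(\ell_R)\ge0$, so $R\ge\|\mathbf p_T^*\|$ by (6). The part of $\ell$ from $A$ down to radius $\max\{1,\|\mathbf p_T^*\|\}$ lies in $\mathcal F$, by (6) and convexity of the disk. Since $R>1$, it follows that $R=\|\mathbf p_T^*\|$ and $\mathbf p_T^*\in\mathcal F$. ∎

### C. Simultaneous Capture

As in [1, (36)], let $\mathbf p_{DT}^*$ be the point nearest to $T$ at which both margins vanish, when one exists. The next result rules out ties for the aim point.

**Lemma 6.** *The aim point $\mathbf p^*$ is unique and depends continuously on the state.*

*Proof.* A point $\mathbf q$ of $\Gamma_r$ strictly between $\mathbf p_1,\mathbf p_2\in\Gamma_r$ lies in the triangle $A\mathbf p_1\mathbf p_2$ and is not a vertex. Since a disk is strictly convex,

$$\mathbf p_1,\mathbf p_2\in\mathcal R_{A/D}\ \Longrightarrow\ m_D(\mathbf q)>0. \tag{7}$$

If $\mathbf p_1,\mathbf p_2$ were distinct aim points, Lemma 4 would also give $m_T(\mathbf q)>0$. Then $\mathbf q$ would be an aim point with $m>0$, which is impossible.

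Along a convergent sequence of states, the aim points are bounded. Each of their cluster points lies in the limiting $\mathcal F$ and has the limiting norm $R$, by Lemma 1(d). Uniqueness then gives continuity. ∎

## V. FULL SOLUTION

**Theorem 1** (Termination Determination). *Let $T$ turn CCW at full rate from any state in play. The Value is $V^+=R-1$, so $A$ can force a win if and only if $R=1$.*

*If $R>1$, it is an equilibrium for $A$ to run straight to $\mathbf p^*$ (and then toward $T$, if still free) and for $D$ to use the state feedback*

$$\dot D=\mu\,\frac{\mathbf p^*(\mathbf x)-D}{\|\mathbf p^*(\mathbf x)-D\|}. \tag{8}$$

*Under these strategies both paths are straight, and capture occurs at the initial aim point, which is determined as follows.*

1) *If $\mathbf p_D^*\in\mathcal R_{A/T}$, then $D$ captures at $\mathbf p_D^*$ and $V^+=\|\mathbf c\|-\rho-1$.*
2) *If $\theta_A<\theta_B(r_A)$ and $\mathbf p_T^*\in\mathcal R_{A/D}$, then $T$ captures at $\mathbf p_T^*$ and $V^+=g^{-1}(g(r_A)-\theta_A)-1$.*
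3) *Otherwise, $D$ and $T$ capture simultaneously at $\mathbf p_{DT}^*$ and $V^+=\|\mathbf p_{DT}^*\|-1$.*

*In the first two cases the capture is solo, unless the other agent's margin also vanishes.*

*Proof.* By Lemma 2(a), $A$ ensures $J\le R-1$. This settles the case $R=1$.

Let $R>1$. By Lemma 6, and because $D\notin\mathcal F$, the feedback (8) is continuous on the open set of states in play with $R>1$. For any control of $A$, Peano's existence theorem therefore provides continuously differentiable paths for $D$. Along every such path, Lemma 2(b) gives

$$r_A(t)\ge R(t)\ge R(0)>1.$$

The state can thus leave that open set only through capture, and $J\ge R(0)-1$.

When both sides use these strategies, the initial aim point stays in $\mathcal F$, since $A$'s time-to-go falls at unit rate and the others' fall no faster. As $R$ cannot decrease, it remains the aim point. So $D$ moves straight, and the agents that arrive together with $A$ are those with zero margin.

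Cases 1 and 2 are the second claims of Lemmas 3 and 5. If neither case applies, the first claims of those lemmas force $m_D(\mathbf p^*)=m_T(\mathbf p^*)=0$. Every common zero of the margins lies in $\mathcal F$, so $\mathbf p^*=\mathbf p_{DT}^*$. ∎

Reflection in the look direction gives the CW Value $V^-$. Equivalently, replace $m_T$ by

$$m_T^-(\mathbf p)=\frac{2\pi-\theta_{\mathbf p}}{\omega}-\frac{\|\mathbf p-A\|}{\nu}.$$

**Theorem 2** (Full Solution). *Consider any state in play, reflected if necessary so that $V^+\ge V^-$.*

1) *The committed game has the Value*

$$V=\max\{V^+,V^-\}. \tag{9}$$

*In equilibrium $T$ turns in the maximizing direction, and $A$ and $D$ play as in Theorem 1 for the direction selected.*

2) *In the unrestricted game, the team can ensure at least (9). If $V^+>0$ and either $\mathbf p^*=\mathbf p_D^*$ or $\theta_{\mathbf p^*}\le\pi$, then (9) is the Value, and the strategies of Theorem 1 are in equilibrium.*

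*Proof.* By Theorem 1, turning CCW ensures $V^+$ in either game. In the committed game, $A$ holds the payoff to $V^+$ or $V^-$, according to the direction it sees. This proves 1) and the first claim of 2).

Each of the two conditions in 2) implies $m_T^-(\mathbf p^*)\ge0$. If $\theta_{\mathbf p^*}\le\pi$, then $m_T^-(\mathbf p^*)\ge m_T(\mathbf p^*)\ge0$. If $\mathbf p^*=\mathbf p_D^*$, then a CW aim point lies in $\mathcal R_{A/D}$ and has norm at most $\|\mathbf p_D^*\|$, so it too equals $\mathbf p_D^*$.

Apply Lemma 1 for both directions. At each time $t$ before arrival, the straight run to $\mathbf p^*$ is at a point $\mathbf q$ with

$$\omega t<\theta_{\mathbf q}<2\pi-\omega t,$$

where the angle is measured from the initial look direction. The Turret has turned by at most $\omega t$ either way, so it is not aligned with $\mathbf q$. The Defender is too late as well, so $J\le V^+$. ∎

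The requirement that $A$ see the direction at once is mild. If it learns the direction only after a delay, its loss tends to zero with the delay, by Lemma 1(d). The conditions in 2), however, cannot simply be dropped.

**Proposition 1.** *There are speeds and a state with $0\le V^-<V^+$, $\theta_A<\theta_B(r_A)$, and $T\notin\mathcal R_{A/D}$ from which the team, reversing the Turret at most once, can ensure $J\ge V^++\varepsilon$ for some $\varepsilon>0$.*

The proof is in the Appendix.

## VI. CONCLUSION

With a constant turning direction, the game is solved by one observation: pulling a point toward the Attacker improves both of the Attacker's margins at a definite rate. This makes the straight run safe and, applied backward in time, certifies the Defender's feedback. The three endings correspond to which margins vanish at the aim point.

For an unrestricted Turret, the solution remains valid when the Defender captures alone or capture takes at most half a revolution. In the remaining states, (9) is a lower bound that can be strict, and the exact Value is not determined here.

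## APPENDIX

### A. A State Where Reversal Helps

The idea is a feint. Turning CCW forces $A$ onto the tangent $\ell$, while $D$ moves to cut off the points that $A$ would need against a CW turn. The monotonicity results in [1, Appendix] concern the Turret's regions alone and do not exclude this. A related failure of a solution patched from two cases is described in [7, Appendix A].

Take $\omega=1$, $\nu=a=0.8$, and $\mu=(1+\eta)\nu$, with $\eta>0$ small. Let

$$A=\nu(4.5,\,1),\qquad D=\nu(4.5+4\eta,\,1),\qquad \theta_T=\tfrac\pi4-3.5,\qquad r=\sqrt2\,\nu>1.$$

Then $\theta_A\approx2.93$. Also $T\notin\mathcal R_{A/D}$, because

$$\|D\|^2-(1+\eta)^2\|A\|^2=-\nu^2(6.5\eta+5.25\eta^2)<0.$$

The segment $\ell$ lies on the line $y=\nu$. Both $A$ and the CCW Turret need time $3.5$ to reach $\nu(1,1)$. By (6), $\theta_A<\theta_B(r_A)$ and this point is $\mathbf p_T^*$. By Lemma 4, $m_T<0$ on the rest of $\Gamma_r$. Lemma 1 then shows that

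$$\mathbf p_T^*\text{ is the only point of }\mathcal R_{A/T}\text{ of norm at most }r. \tag{10}$$

Since $m_D(\mathbf p_T^*)=0.5\eta/(1+\eta)>0$, it follows that $V^+=r-1$.

Next consider the point $(r,0)$, which is interior to $\Omega$. Put $d=4.5-\sqrt2$. The Attacker needs time $\tau=\sqrt{d^2+1}<3.25$ to reach it, and the CW Turret needs $\frac{9\pi}4-3.5>3.5$. The Defender is also late, because

$$(d+4\eta)^2+1-(1+\eta)^2\tau^2=\eta(8d-2\tau^2)+\eta^2(16-\tau^2)>0.$$

Both CW margins are positive there, so $V^-<r-1=V^+$.

### B. Proof of Proposition 1

Let $A_1=\nu(4.4,1)$ be the position of an Attacker that follows $\ell$ for time $0.1$. With the Attacker at $A_1$ and the Turret advanced CCW by $0.1$,

$$m_T^-(\mathbf p_T^*)=(2\pi-3.4)-3.4<0.$$

On the arc $\Gamma_r$ seen from $A_1$, choose $\mathbf q$ strictly between the midpoint of the arc and $\mathbf p_T^*$, close enough to $\mathbf p_T^*$ that $m_T^-(\mathbf q)<0$. This choice does not depend on $\eta$.

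Until time $0.1$, let $T$ turn CCW and let $D$ run straight toward $\mathbf q$. A capture during this phase occurs at radius at least $r_A-0.1\nu>r$. Otherwise the Attacker reaches a point $A'$ with $\|A'-A\|\le0.1\nu$, where $A$ and $D$ continue to denote the initial positions. It is shown next that $\max\{V^+,V^-\}>r-1$ at the new state.

*Case $A'\ne A_1$.* Suppose that the new $V^+$ is at most $r-1$. By Lemma 1(a), the new set $\mathcal F$ contains a point $\mathbf z$ of the arc $\Gamma_r$ seen from $A'$. The triangle $AA'\mathbf z$ stays at radius at least $r-0.1\nu>1$. Hence $\mathbf z$ lies in the initial $\Omega$, and its initial angle $\theta_{\mathbf z}$ exceeds its new angle by $0.1$. Therefore

$$\frac{\|\mathbf z-A\|}{\nu}\le\frac{\|A'-A\|}{\nu}+\frac{\|\mathbf z-A'\|}{\nu}\le0.1+(\theta_{\mathbf z}-0.1)=\theta_{\mathbf z}.$$

By (10), $\mathbf z=\mathbf p_T^*$, so equality holds throughout. This forces $A'=A_1$, a contradiction.

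*Case $A'=A_1$.* By the mirror image of Lemma 4, $m_T^-$ is negative at $\mathbf q$ and at every point of $\Gamma_r$ lying CCW of it. The Defender's new margin at $\mathbf q$ is

$$\frac{\|\mathbf q-D\|}{\mu}-0.1-\frac{\|\mathbf q-A_1\|}{\nu}\ \longrightarrow\ \frac{\|\mathbf q-A\|-\|A-A_1\|-\|\mathbf q-A_1\|}{\nu}\qquad(\eta\to0).$$

The limit is negative because $\mathbf q$ is off the line $y=\nu$. Fix $\eta$ small enough that $m_D(\mathbf q)<0$.

The point $\mathbf p_T^*$ is still in the Apollonius disk, since the Attacker has run straight toward it. By (7), no point of $\Gamma_r$ lying CW of $\mathbf q$ is in that disk. The CW feasible set therefore misses $\Gamma_r$, and Lemma 1(a) gives $V^->r-1$.

Finally, $\max\{V^+,V^-\}$ is lower semicontinuous in $A'$ on the compact disk $\|A'-A\|\le0.1\nu$. The argument in Lemma 1(d) also covers the position at which $A'$ coincides with the Defender, where both feasible sets reduce to $\{A'\}$. The minimum over the disk thus exceeds $r-1$. At time $0.1$, the team commits to the better direction and secures at least this minimum by Theorem 1. ∎
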